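# Markov-perfect equilibria with bounds on the adjoint variables in differential games with one public stock

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that a pure-strategy Markov-perfect equilibrium exists in deterministic discounted differential games in which any number of players invest in a single stock. We assume smooth data, dynamics affine in the efforts, strictly convex effort costs, bounded benefits that increase with the stock, and that each player could raise the stock unaided. Neither symmetry nor concavity in the state is needed, and the players may have arbitrary positive discount rates. The equilibrium is a limit of equilibria with vanishing noise. Its adjoint variables obey explicit local bounds, and its trajectories are monotone. The strategies are measurable, and for polynomial or power costs they have one-sided limits everywhere.

*JEL classification:* C61; C62; C73; H41

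*Keywords:* Differential games; Markov-perfect equilibrium; Adjoint variable; Vanishing viscosity

## 1. Introduction

Deterministic nonzero-sum differential games lack a general existence theorem for equilibria in feedback strategies, even when there is only one state variable. The players' values solve a system of Hamilton–Jacobi equations. This system has no comparison principle, and it becomes singular at states that are not known in advance (see Bressan, 2011).

The theory of public goods and common resources has therefore relied largely on linear-quadratic or symmetric models (Fershtman and Nitzan, 1991; Dockner and Long, 1993; Dockner and Sorger, 1996). Dockner and Wagener (2014) and Jaakkola and Wagener (2023) give equilibrium conditions for one-stock games and use them to construct symmetric equilibria. For asymmetric nonlinear games, the closest existence results known to us concern:

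- a particular finite-horizon game (Cardaliaguet and Plaskacz, 2003);
- finite-horizon games with data of small variation (Bressan and Shen, 2004);
- two players with quadratic effort costs and no drift (Bressan and Priuli, 2006);
- perturbations of linear-quadratic games (Bressan and Nguyen, 2018).

With nondegenerate noise, equilibria exist much more generally (Bensoussan and Frehse, 2000). The difficulty in removing the noise is that the strategies may oscillate ever faster, and a weak limit of equilibria need not be an equilibrium.

For a single decision maker, Weber (2006) proposed supplementing the infinite-horizon maximum principle with positivity of the adjoint variable and an upper bound on it. He used these to infer convergence in an advertising model. (Aseev and Veliov, 2019, survey the single-agent theory.) Here we show that the same two properties yield existence in games. We treat any number of players who invest in one stock, under hypotheses modeled on Weber's. The main restrictions are that every player prefers a larger stock and that every player could raise it alone.

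Positivity of the adjoint variables gives the fast dynamics of the noisy game a potential. Together with discounting, the potential rules out oscillations. The upper bound rules out attracting discontinuities, at which the limiting strategies would produce no trajectory. The result is a pure-strategy Markov-perfect equilibrium on the whole state space (Theorem 1). To our knowledge it is the first such theorem for arbitrarily many asymmetric players with nonlinear drift and no smallness condition. Section 5 applies it to an $N$-firm version of Weber's example.

## 2. Statement of the problem

Let $X\subset\mathbb R$ be an open interval, possibly unbounded. The stock evolves according to

$$\dot x=f(x,u):=g(x)+\sum_{i=1}^N F_i(x)u_i, \tag{1}$$

where $g,F_i\in C^\infty(X)$. The effort $u_i$ of player $i$ belongs to $U_i$, which is either $[0,\bar u_i]$ with $\bar u_i>0$, or $[0,\infty)$. Player $i$ has a discount rate $\rho_i>0$ and maximizes

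$$J_i=\int_0^\infty e^{-\rho_it}h_i(x,u_i)\,dt, \tag{2}$$

where $h_i\in C^1(X\times U_i)$. Put $m_i(x)=h_i(x,0)$ and $M_i=\sup_X m_i$. We impose the following hypotheses for every $i$.

**H1.** For all locally integrable efforts, every solution of (1) that starts in $X$ exists and remains in $X$ for all $t\ge0$.

**H2.** $F_i>0$ on $X$.

**H3.** The function $m_i$ is bounded, and $m_i'>0$.

**H4.** $\partial_uh_i<0$ for $u>0$. On the subset of $X\times U_i$ where $\partial_uh_i<0$, the function $h_i$ is $C^\infty$ and $\partial_u^2h_i<0$. If $U_i$ is unbounded, then $h_i(x,u)/u\to-\infty$ as $u\to\infty$, uniformly in $x$.

**H5.** For every $x\in X$ there is $v\in U_i$ with $g(x)+F_i(x)v>0$.

By H3 the stock is a public good. A public bad, such as pollution that can be removed at a cost, is covered by changing the sign of $x$. H4 says that effort has an increasing marginal cost, and it admits the costs $u^\gamma$ for every $\gamma>1$. H5 says that each player is able to raise the stock, however expensive this may be. It holds automatically when $U_i=[0,\infty)$.

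A *Markov profile* is a locally bounded measurable map $\sigma:X\to\prod_iU_i$. Discontinuities must be allowed, since they already occur in nonconcave problems with one player. A *play* of $\sigma$ is a locally absolutely continuous $x:[0,\infty)\to X$ with $\dot x=f(x,\sigma(x))$ a.e.

Write $A_i=\sum_{j\ne i}F_j\sigma_j$. A *deviation* of player $i$ consists of a measurable $v:[0,\infty)\to U_i$ and a locally absolutely continuous $x:[0,\infty)\to X$ such that, for a.e. $t$, either

$$\dot x=g(x)+F_i(x)v+A_i(x) \tag{3}$$

or

$$\dot x=0,\qquad \liminf_{y\to x}A_i(y)\le -g(x)-F_i(x)v\le\limsup_{y\to x}A_i(y). \tag{4}$$

The profile $\sigma$ is a *Markov-perfect equilibrium* if, from every initial state, a play exists, all plays give the same payoffs, and no deviation gives the deviating player more.

**Remark 1.** Alternative (4) lets a deviator hold the stock at a discontinuity of the rivals' strategies, in the spirit of Barles et al. (2013) and Jaakkola and Wagener (2023). It enlarges the set of deviations and so strengthens the equilibrium requirement. It also ensures that every constant effort generates a local trajectory from every state. Indeed, if the inequalities in (4) fail, the right-hand side of (3) has one sign and is bounded away from zero in a punctured neighborhood of the state. Then (3) can be solved by separation of variables.

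## 3. Auxiliary constructions

We assume H1–H5 throughout this section. Define the marginal cost $\mu_i(x,v)=-\partial_uh_i(x,v)/F_i(x)$. For $p\in\mathbb R^N$, let $u_i^*(x,p_i)$ be the unique maximizer of $h_i(x,v)+p_iF_i(x)v$ over $U_i$.

The function $u_i^*$ is continuous, nondecreasing in $p_i$, and zero for $p_i\le0$. For $p_i>0$ it is locally Lipschitz in $(x,p_i)$, and $\mu_i(x,u_i^*)>0$. If $u_i^*$ is interior to $U_i$, then $\mu_i(x,u_i^*)=p_i$. Writing $u_i=u_i^*(x,p_i)$, we have

$$h_i(x,v)-h_i(x,u_i)\le p_iF_i(x)(u_i-v),\qquad\text{strictly if }v\ne u_i. \tag{5}$$

Set

$$f^*(x,p)=f(x,u^*(x,p)),\qquad H_i(x,p)=h_i(x,u_i^*(x,p_i))+p_if^*(x,p).$$

Since the rivals' efforts are nonnegative, (5) gives

$$H_i(x,p)\ge h_i(x,v)+p_i\big(g(x)+F_i(x)v\big)\qquad\text{for }p_i\ge0,\ v\in U_i. \tag{6}$$

For $\varepsilon>0$ and a compact interval $J\subset X$, consider the system

$$\rho_iV_i=H_i(x,V')+\varepsilon V_i''\ \text{ on }J,\qquad V_i'=0\ \text{ on }\partial J,\qquad i=1,\dots,N. \tag{7}$$

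These are the equilibrium equations of the game with noise $\sqrt{2\varepsilon}\,dW$ and reflection at the ends of $J$.

**Proposition 1.** *System (7) has a $C^2$ solution. Every solution satisfies*

$$\inf_Xm_i\le\rho_iV_i\le M_i,\qquad V_i'\ge0. \tag{8}$$

*If $I,I'\subset X$ are compact intervals with $I\subset\operatorname{int}I'$, then $V'$ is bounded on $I$, uniformly in $\varepsilon$, in $J\supset I'$, and in the solution.*

**Proof.** By H5 there are $v_i\in U_i$ with $g+F_iv_i>0$ on $J$. Choose $K>0$ so large that $h_i(x,v_i)+K(g+F_iv_i)>M_i$ on $J$ for all $i$. Given $p\in C(J;\mathbb R^N)$, put $\hat u_i=u_i^*(x,\min\{p_i,K\})$ and solve the linear Neumann problems

$$\rho_iV_i=h_i(x,\hat u_i)+f(x,\hat u)V_i'+\varepsilon V_i''.$$

Their coefficients are bounded independently of $p$. Thus $p\mapsto V'$ is continuous with relatively compact range, and Schauder's theorem gives a fixed point $p=V'$.

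At a zero of $p_i$ we have $\hat u_i=0$, and therefore

$$\rho_iV_i=m_i+\varepsilon p_i'. \tag{9}$$

Evaluating (9) at the extrema of $V_i$ gives the first part of (8). Suppose that $(x_1,x_2)$ is a component of $\{p_i<0\}$. Then $p_i'(x_1)\le0\le p_i'(x_2)$, so

$$\rho_iV_i(x_1)\le m_i(x_1)<m_i(x_2)\le\rho_iV_i(x_2).$$

This is impossible because $V_i$ decreases on that interval. Hence (8) holds. The same argument applies to any solution of (7).

Suppose next that $\max p_i>K$. At a maximum point, $p_i'=0$. By (5) and the choice of $K$,

$$h_i(x,\hat u_i)+K(g+F_i\hat u_i)>M_i.$$

Since $h_i\le M_i$, it follows that $g+F_i\hat u_i>0$. Then $\rho_iV_i=h_i(x,\hat u_i)+p_if(x,\hat u)>M_i$, contrary to (8). So the truncation is inactive and $V$ solves (7).

Finally, H5, (6) and (8) give $\varepsilon p_i'\le C-dp_i$ on $I'$, where $C,d>0$ depend only on $I'$. Thus $p_i$ decreases wherever it exceeds $C/d$. By (8) and the mean value theorem, $p_i$ is at most a constant depending only on $I,I'$ at some point of $I'$ to the left of $I$. The last assertion follows. □

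Take any $\varepsilon_k\to0$, compact intervals $J_k$ increasing to $X$, and corresponding solutions $V^k$ of (7). Put $p^k=(V^k)'$ and $u^k=u^*(\cdot,p^k)$. After passing to a subsequence, we may assume the following.

- $V^k\to V$ locally uniformly, where $V$ is bounded and locally Lipschitz.
- The graphs of $p^k$ converge in the sense of Kuratowski to a closed subset $\Gamma$ of $X\times\mathbb R_+^N$. That is, $\Gamma$ contains every cluster point in $X\times\mathbb R^N$ of a sequence $(x_k,p^k(x_k))$, and every point of $\Gamma$ is the limit of such a sequence.

Each fiber $\Gamma(x)$ is nonempty and compact. It is also connected, because any two of its points lie in a Hausdorff limit of arcs $p^k([x_k,y_k])$ with $x_k,y_k\to x$. The map $x\mapsto\Gamma(x)$ is upper semicontinuous, so it sends intervals to connected sets. Hence the one-sided cluster sets

$$\Gamma^+(x)=\bigcap_{r>0}\overline{\Gamma((x,x+r))},\qquad \Gamma^-(x)=\bigcap_{r>0}\overline{\Gamma((x-r,x))}$$

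are nonempty compact connected subsets of $\Gamma(x)$.

By a classical argument of W. H. Young, $\Gamma^-(x)=\Gamma(x)=\Gamma^+(x)$ outside a countable set $D$. Indeed, if $\Gamma(x)\neq\Gamma^\pm(x)$, then $x$ is isolated from one side in $\{y:\Gamma(y)\cap B\ne\emptyset\}$ for some rational ball $B$.

Write $\rho V=(\rho_iV_i)_i$, and let

$$E(x)=\{p\in\mathbb R_+^N:\ H(x,p)=\rho V(x)\}.$$

Our main tool is the following potential. Fix $e_i\in\operatorname{int}U_i$ and set

$$L(x,z,u)=\sum_{i=1}^N\int_{e_i}^{u_i}F_i(x)\,\frac{\rho_iz_i-h_i(x,v)}{\mu_i(x,v)}\,dv-\frac12f(x,u)^2. \tag{10}$$

It is smooth wherever all $\mu_i(x,u_i)$ are positive. If $u=u^*(x,p)$ and $u_i$ is interior, then

$$\frac{\partial L}{\partial u_i}=\frac{F_i(x)}{p_i}\big(\rho_iz_i-H_i(x,p)\big). \tag{11}$$

Functions of this kind appear in Cohen and Grossberg (1983) for competitive systems and in Godunov (1961) for conservation laws. That a common sign of the adjoint variables makes Nash systems hyperbolic was observed by Bressan and Shen (2004).

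**Lemma 1.** *For every $x\in X$, both $\Gamma^-(x)$ and $\Gamma^+(x)$ are contained in $E(x)$.*

**Proof.** Fix $x$. Let $\mathcal S_x$ be the set of solutions $q:\mathbb R\to\Gamma(x)$ of

$$\dot q=\rho V(x)-H(x,q). \tag{12}$$

This set is invariant under time shifts and compact under locally uniform convergence. If $x_k\to x$, then by (7) the functions $t\mapsto p^k(x_k+\varepsilon_kt)$ have a subsequence converging to an element of $\mathcal S_x$. In particular, every point of $\Gamma(x)$ lies on such a solution.

*Step 1: the potential increases along (12).* Let $q\in\mathcal S_x$ and $u(t)=u^*(x,q(t))$. If $\rho_iV_i(x)\ne m_i(x)$, then $q_i$ never vanishes, since it would change sign at a zero.

Suppose instead that $\rho_iV_i(x)=m_i(x)$. By (5), $0\le m_i-h_i(x,u_i)\le q_iF_iu_i$. Hence $|\dot q_i|\le Cq_i$, and $q_i$ is either always positive or identically zero. In this case the $i$th integrand of (10) is bounded near $v=0$, because concavity gives $m_i-h_i(x,v)\le F_i\mu_i(x,v)v$.

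It follows that $\lambda(p)=L(x,V(x),u^*(x,p))$ is well defined and continuous on $\Gamma(x)$, and that $u(\cdot)$ is locally Lipschitz. Extend $\lambda$ continuously to $\mathbb R^N$. If $\dot u_i\ne0$, then $u_i$ is interior and $\dot q_i=\partial_u\mu_i\,\dot u_i$. So (11) gives, for a.e. $t$,

$$\frac d{dt}\lambda(q)=\sum_{i:\,\dot u_i\ne0}\frac{F_i\,\partial_u\mu_i}{q_i}\,\dot u_i^2\ \ge0 .$$

If $\lambda(q)$ is constant, then so is $u$. Each $q_i$ is then a bounded solution on $\mathbb R$ of a scalar affine equation with constant coefficients. Thus $q$ is a constant belonging to $E(x)$.

Let $Z=\lambda(E(x)\cap\Gamma(x))$. By taking limits of time shifts, we see that $\lim_{t\to\infty}\lambda(q(t))\in Z$ for every $q\in\mathcal S_x$. For $p\in E(x)\cap\Gamma(x)$, identity (11) shows that $u^*(x,p)$ is a critical point of $L(x,V(x),\cdot)$ restricted to an open face of $\prod_iU_i$. There are finitely many faces, so $Z$ has measure zero by Sard's theorem.

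*Step 2: the potential almost increases along $p^k$.* This is a standard argument for gradient-like systems (cf. Conley, 1978). Fix $\ell\notin Z$ and $\theta>0$. By Step 1 and compactness, there is $\tau>0$ such that $q\in\mathcal S_x$ and $\lambda(q(0))\ge\ell$ imply $\lambda(q(\tau))>\ell$.

By the convergence of rescaled solutions, the following holds for all large $k$ and all $y$ in a fixed neighborhood of $x$. If $\lambda(p^k(y))\ge\ell$, then

$$\lambda(p^k(y+\varepsilon_k\tau))>\ell,\qquad \lambda(p^k)>\ell-\theta\ \text{ on }[y,y+\varepsilon_k\tau].$$

Iterating, we find that $\lambda(p^k)>\ell-\theta$ at every point of the neighborhood to the right of $y$. Apply this to a finite $\theta$-dense set of levels $\ell\notin Z$ covering the relevant bounded range, and let $k\to\infty$. We obtain a neighborhood of $x$ in which

$$y<\tilde y,\quad p\in\Gamma(y),\quad\tilde p\in\Gamma(\tilde y)\quad\Longrightarrow\quad\lambda(\tilde p)\ge\lambda(p)-3\theta. \tag{13}$$

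*Step 3: conclusion.* Any two sequences decreasing to $x$ have interlacing subsequences. Since $\theta$ is arbitrary, (13) shows that $\lambda$ is constant on $\Gamma^+(x)$.

Let $p\in\Gamma^+(x)$ be the limit of points $p_j\in\Gamma(x_j)$ with $x_j\downarrow x$. Elements of $\mathcal S_{x_j}$ starting at $p_j$ have a subsequence converging to some $q\in\mathcal S_x$ with $q(0)=p$ and values in $\Gamma^+(x)$. Then $\lambda(q)$ is constant, and Step 1 gives $p\in E(x)$. The proof for $\Gamma^-(x)$ is the same. □

**Lemma 2.** *Let $C\subset E(x)$ be connected. If $f^*(x,\cdot)$ vanishes at one point of $C$, then $u^*(x,\cdot)$ is constant on $C$.*

**Proof.** Let $p^0\in E(x)$ satisfy $f^*(x,p^0)=0$, and put $u^0=u^*(x,p^0)$. It suffices to show that $u:=u^*(x,p)$ equals $u^0$ for all $p\in E(x)$ near $p^0$.

Put $d_i=F_i(u_i-u_i^0)$ and $s=f^*(x,p)=\sum_id_i$. The two sets of equations defining $E(x)$ give $h_i(x,u_i^0)-h_i(x,u_i)=p_is$. Applying (5) at $p^0$ and at $p$, we get

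$$p_i^0d_i<p_is<p_id_i\qquad\text{whenever }d_i\ne0. \tag{14}$$

Suppose that some $d_i$ is nonzero. By (14), every nonzero $d_i$ has $p_i>0$ and $d_i>s$. If $s\ge0$, this contradicts $\sum_id_i=s$.

If $s<0$, then (14) also gives $p_i^0>0$ and $d_i<(p_i/p_i^0)s<s/2$ for $p$ near $p^0$. So all nonzero $d_i$ lie in $(s,s/2)$. One such number exceeds $s$, and a sum of two or more is less than $s$. This is again a contradiction. □

By Lemmas 1 and 2, $f^*(x,\cdot)$ is positive, negative or identically zero on each of $\Gamma^-(x)$ and $\Gamma^+(x)$. We say accordingly that the left or right side of $x$ has *type* $+$, $-$ or $0$.

**Lemma 3.** *No point has left type $+$ and right type $-$.*

**Proof.** Suppose that $x$ is such a point, and let $\Phi^k(y)=\int_x^yf(s,u^k(s))\,ds$. The integrands are uniformly bounded near $x$. By the definition of the types, there are $r,\delta>0$ such that

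$$\Phi^k(y)\le-\delta|y-x|+o(1)\qquad\text{uniformly on }I=[x-r,x+r].$$

Put $\omega^k=\exp(\Phi^k/\varepsilon_k)$. Then $\int_I\omega^k\ge c\varepsilon_k$ for some $c>0$, while $\omega^k$ is exponentially small in $1/\varepsilon_k$ outside any neighborhood of $x$. The probability measures $\pi^k$ on $I$ with densities proportional to $\omega^k$ therefore concentrate at $x$.

By (7),

$$(\varepsilon_k\omega^k)'=f(\cdot,u^k)\,\omega^k,\qquad (\varepsilon_kp_i^k\omega^k)'=\big(\rho_iV_i^k-h_i(\cdot,u_i^k)\big)\omega^k .$$

Integrate both identities over $I$ and divide by $\int_I\omega^k$. The boundary terms tend to zero because $p^k$ is bounded. Let $\hat u$ be a cluster point of $\int u^k\,d\pi^k$. Since $f$ is affine and $h_i$ is concave in the efforts, we obtain

$$f(x,\hat u)=0,\qquad \rho_iV_i(x)\le h_i(x,\hat u_i).$$

Now take $p\in\Gamma^-(x)$, and put $u=u^*(x,p)$ and $d_i=F_i(u_i-\hat u_i)$. Then $s:=\sum_id_i=f^*(x,p)>0$. Whenever $d_i\neq0$, Lemma 1 and (5) give

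$$p_is=\rho_iV_i(x)-h_i(x,u_i)\le h_i(x,\hat u_i)-h_i(x,u_i)<p_id_i .$$

Hence every nonzero $d_i$ exceeds $s$, which contradicts $\sum_id_i=s>0$. □

The set $E(x)$ may contain a continuum, and the strategies could still oscillate along it. To exclude this we need an envelope theorem that holds for all critical points simultaneously. Its proof adapts the proof of Sard's theorem in Milnor (1965).

**Lemma 4.** *Let $G(y,u)$ be $C^\infty$ on an open subset of $\mathbb R^d\times\mathbb R^n$, $n\ge0$. Let $y(\cdot)$ and $\ell(\cdot)$ be differentiable a.e. on an interval. Then, for a.e. $x$, every $u$ with $G(y(x),u)=\ell(x)$ and $\partial_uG(y(x),u)=0$ satisfies*

$$\ell'(x)=\partial_yG(y(x),u)\,y'(x).$$

**Proof.** We use induction on $n$. Call $(x,u)$ *bad* if $y$ and $\ell$ are differentiable at $x$, the two conditions hold, and the conclusion fails.

Let $B$ be the set of bad pairs at which all $u$-derivatives of $G$ of orders $1,\dots,n$ vanish. For $n=0$ these are all the bad pairs. If $(\tilde x,\tilde u)\in B$ tends to $(x,u)\in B$, Taylor's formula gives

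$$\ell(\tilde x)-\ell(x)=\big(\partial_yG(y(x),u)\,y'(x)+o(1)\big)(\tilde x-x)+O(|\tilde u-u|^{n+1}).$$

Since $(x,u)$ is bad, there is an integer $j$ such that $|\tilde x-x|\le j|\tilde u-u|^{n+1}$ for all points of $B$ within distance $1/j$ of $(x,u)$. Thus $B$ is a countable union of bounded sets, on each of which such an inequality holds between any two points. The projection of each set to the $x$-axis is covered by $O(\delta^{-n})$ intervals of length $O(\delta^{n+1})$, so it is null.

At any other bad pair, there are a multi-index $\alpha\neq0$ and an index $j$ with $\partial_u^\alpha G=0$ and $\partial_{u_j}\partial_u^\alpha G\ne0$. By the implicit function theorem, these points lie on countably many smooth graphs $u_j=\chi(y,u_{-j})$. Let $\tilde G(y,u_{-j})$ be the restriction of $G$ to one of them. Where $\partial_uG=0$, we have $\partial_{u_{-j}}\tilde G=0$ and $\partial_y\tilde G=\partial_yG$. The induction hypothesis applied to $\tilde G$ completes the proof. □

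**Proposition 2.** *Along a further subsequence, $V'(x)\in E(x)$ and $u^k(x)\to u^*(x,V'(x))$ for a.e. $x\in X$.*

**Proof.** Pass to a subsequence along which $p^k$ generates a Young measure $(\nu_x)$ (Ball, 1989). Thus $\phi(x,p^k(x))$ converges weakly on compact intervals to $\langle\phi\rangle:=\int\phi(x,p)\,d\nu_x(p)$, for every locally bounded $\phi$ that is measurable in $x$ and continuous in $p$. For a.e. $x$, the probability measure $\nu_x$ is supported in $\Gamma(x)\subset E(x)$, and $V'=\langle p\rangle$. We claim that $u^*(x,\cdot)$ is $\nu_x$-almost surely constant for a.e. $x$.

*Step 1: reduction to positive adjoint variables.* Let $x\notin D$. If its two sides have type $0$, the claim follows from Lemma 2. Otherwise $|f^*(x,\cdot)|$ is bounded away from zero on $\Gamma(x)$.

In the latter case, suppose that $p_i=0$ at some point of $\Gamma(x)$. Then $\rho_iV_i(x)=m_i(x)$, and (5) gives

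$$0\le p_if^*(x,p)\le p_iF_iu_i^*(x,p_i)\qquad\text{on }\Gamma(x).$$

Since $u_i^*(x,p_i)\to0$ as $p_i\to0$, the positive values of $p_i$ on $\Gamma(x)$ are bounded away from zero. By connectedness, $p_i=0$ on all of $\Gamma(x)$, and hence $V_i'(x)=0$. By H3, $x$ is then an isolated zero of $\rho_iV_i-m_i$. There are only countably many such points.

It therefore suffices to prove the claim on a compact interval $I$ contained in the open set $\{x:\Gamma(x)\subset(0,\infty)^N\}$. For large $k$, all $p_i^k$ are bounded away from zero on $I$. So $(x,V^k,u^k)$ stays in a compact set on which $L$ is smooth.

*Step 2: the balance of the potential.* We have

$$\partial_{z_i}L=\rho_i\eta_i(x,u_i),\qquad \eta_i(x,u_i)=\int_{e_i}^{u_i}\frac{F_i(x)}{\mu_i(x,v)}\,dv,$$

and $\eta_i$ is strictly increasing in $u_i$. Let $\ell^k(x)=L(x,V^k(x),u^k(x))$.

Where $(u_i^k)'\ne0$, the effort $u_i^k$ is interior and $(p_i^k)'=\partial_x\mu_i+\partial_u\mu_i\,(u_i^k)'$. At such points, (7) and (11) give

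$$\partial_{u_i}L\cdot(u_i^k)'=\frac{\varepsilon_kF_i}{p_i^k\,\partial_u\mu_i}\,(p_i^k)'\big((p_i^k)'-\partial_x\mu_i\big)\ge-C\varepsilon_k|(p_i^k)'| .$$

Consequently, a.e. on $I$,

$$(\ell^k)'\ge\partial_xL+\sum_i\rho_i\eta_i(x,u_i^k)\,p_i^k-C\varepsilon_k|(p^k)'| .$$

The functions $\varepsilon_k(p^k)'=\rho V^k-H(\cdot,p^k)$ are uniformly bounded. By Lemma 1 they tend to zero outside $D$, and hence in $L^1(I)$. By Helly's theorem, a subsequence of $\ell^k$ converges pointwise to a function $\ell$ of bounded variation, and

$$\ell'\ge\langle\partial_xL\rangle+\sum_i\rho_i\langle\eta_ip_i\rangle\qquad\text{a.e. on }I. \tag{15}$$

Inside the brackets, $z=V(x)$ and $u=u^*(x,p)$.

*Step 3: no oscillation.* The pointwise convergence of $\ell^k$ implies that $L(x,V(x),u^*(x,p))=\ell(x)$ for a.e. $x$ and $\nu_x$-a.e. $p$. By (11), each such $u^*(x,p)$ is a critical point of $L$ on an open face of $\prod_iU_i$. Apply Lemma 4 on each face with $y(x)=(x,V(x))$, and average with respect to $\nu_x$. This gives

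$$\ell'=\langle\partial_xL\rangle+\sum_i\rho_i\langle\eta_i\rangle\langle p_i\rangle\qquad\text{a.e. on }I. \tag{16}$$

Write $\hat\eta_i(p_i)=\eta_i(x,u_i^*(x,p_i))$. Comparing (15) and (16), we find

$$\sum_i\rho_i\iint\big(\hat\eta_i(p_i)-\hat\eta_i(\tilde p_i)\big)(p_i-\tilde p_i)\,d\nu_x(p)\,d\nu_x(\tilde p)\le0 .$$

Each integrand is nonnegative, and it is positive when $u_i^*(x,p_i)\ne u_i^*(x,\tilde p_i)$. Since all $\rho_i$ are positive, the claim follows.

Thus $u^k$ converges locally in measure to a function $u$, and a subsequence converges a.e. For fixed $u(x)$, the conditions $u^*(x,p)=u(x)$ and $p\in E(x)$ are a family of linear inequalities and equations in $p$. They hold $\nu_x$-a.e., so they hold at the barycenter $V'(x)$. □

## 4. An existence theorem

We can now state the main result.

**Theorem 1 (Existence of equilibrium).** *Under H1–H5 there exist a bounded, locally Lipschitz function $V:X\to\mathbb R^N$ and a locally bounded measurable function $\psi:X\to\mathbb R_+^N$, with $\psi=V'$ a.e., that have the following properties.*

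(i) *For every $x\in X$ and every $i$,*

$$\rho_iV_i(x)=H_i(x,\psi(x)). \tag{17}$$

(ii) *The profile $\sigma(x)=u^*(x,\psi(x))$ is a Markov-perfect equilibrium with payoffs $V$. Every play is monotone. It converges either to a steady state, where $f(x,\sigma(x))=0$, or to an endpoint of $X$.*

(iii) *Each $\psi_i$ is positive a.e., and for every $x\in X$,*

$$\psi_i(x)\le\inf\left\{\frac{M_i-h_i(x,v)}{g(x)+F_i(x)v}:\ v\in U_i,\ g(x)+F_i(x)v>0\right\}. \tag{18}$$

*Moreover, every sequence of solutions of (7) with $\varepsilon_k\to0$ and $J_k\uparrow X$ has a subsequence that converges to such an equilibrium. The values converge locally uniformly and the strategies converge a.e.*

**Proof.** We use the limit constructed in Section 3. Put $\psi(x)=V'(x)$ at the points outside $D$ where the conclusions of Proposition 2 hold. At every other point, choose $\psi(x)\in\Gamma^-(x)$ if the left side has type $0$, and $\psi(x)\in\Gamma^+(x)$ otherwise.

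Part (i) and the convergence statement follow from Lemma 1 and Proposition 2. The bound (18) follows from (6), (8) and (17). A point at which $\psi_i=V_i'=0$ is an isolated zero of $\rho_iV_i-m_i$. This proves (iii).

For (ii), write $\varphi(x)=f(x,\sigma(x))$. We have $\sigma(y)\in u^*(y,\Gamma(y))$ for every $y$. Hence the one-sided cluster values of $\sigma$ at $x$ lie in $u^*(x,\Gamma^\pm(x))$. Together with Lemma 3 and the choice of $\psi$, this gives two facts.

- (a) On a side of type $+$ or $-$, the function $\varphi$ has that sign and is bounded away from zero near $x$. On a side of type $0$ it tends to zero.
- (b) $\varphi(x)=0$ if and only if some side of $x$ has type $0$. Otherwise the sign of $\varphi(x)$ is the right type, and if $\varphi(x)<0$ then both sides have type $-$.

We also use the standard fact that if $x(\cdot)$ is absolutely continuous and $Z$ is a null set, then $\dot x=0$ a.e. on $x^{-1}(Z)$.

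*Payoffs of plays.* Consider a solution of $\dot x=\varphi(x)$. For a.e. $t$ with $\dot x\ne0$, we have $\frac d{dt}V_i(x)=\psi_i(x)\varphi(x)$. The same identity holds for a.e. $t$ with $\dot x=0$, since both sides vanish. By (17),

$$\int_0^Te^{-\rho_it}h_i(x,\sigma_i(x))\,dt=V_i(x(0))-e^{-\rho_iT}V_i(x(T)). \tag{19}$$

As $V$ is bounded, every play gives the payoffs $V(x(0))$.

*Existence of plays.* If $\varphi(x_0)=0$, the constant path is a play. Suppose that $\varphi(x_0)>0$, and let

$$x_1=\sup\Big\{y\in X:\ y\ge x_0,\ \inf_{[x_0,y]}\varphi>0\Big\}.$$

By (a) and (b), $x_1>x_0$. Inverting $t(y)=\int_{x_0}^yds/\varphi(s)$ gives a solution that increases toward $x_1$.

If $x_1\in X$, its left type is $+$ or $0$. The pair of types $(+,-)$ is excluded by Lemma 3, and $(+,+)$ by the definition of $x_1$. Hence $\varphi(x_1)=0$, and the solution can rest at $x_1$ if it arrives there in finite time.

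If $x_1$ is an endpoint of $X$, it is not reached in finite time. Otherwise (19) and H4 would make the efforts integrable up to that time, contradicting H1. The case $\varphi(x_0)<0$ is analogous.

*Deviations.* Let $(x,v)$ be a deviation of player $i$. We show that

$$h_i(x,v)+\frac d{dt}V_i(x)\le\rho_iV_i(x)\qquad\text{for a.e. }t. \tag{20}$$

For a.e. $t$ with $\dot x\ne0$, equation (3) holds and $\frac d{dt}V_i(x)=\psi_i(x)\dot x$. Then (20) follows from (5) and (17).

For a.e. $t$ with $\dot x=0$, we have $\frac d{dt}V_i(x)=0$, and there is $p\in E(x)$ such that

$$s:=g(x)+F_i(x)v+\sum_{j\ne i}F_j(x)u_j^*(x,p_j)\ge0.$$

In case (3), take $p=\psi(x)$. In case (4), take a point of $\Gamma^-(x)\cup\Gamma^+(x)$ that realizes the upper limit. Since $p_i\ge0$, inequality (5) gives

$$h_i(x,v)\le h_i(x,v)+p_is\le H_i(x,p)=\rho_iV_i(x).$$

This proves (20). Multiplying it by $e^{-\rho_it}$ and integrating gives $J_i\le V_i(x(0))$. Thus $\sigma$ is a Markov-perfect equilibrium.

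*Convergence.* An absolutely continuous path maps null sets, and the set where its derivative vanishes, to null sets. So if a play crosses an interval upward, then $\varphi>0$ a.e. on that interval. If it crosses downward, then $\varphi<0$ a.e. there. Every play is therefore monotone.

Suppose that its limit $x_1$ belongs to $X$. If the play is eventually constant, then $\varphi(x_1)=0$. Otherwise it approaches $x_1$ in infinite time. By (a), the side of approach has type $0$, and (b) gives $\varphi(x_1)=0$. □

For the cost functions commonly used in applications, the strategies are much more regular than measurable.

**Corollary 1.** *Assume H1–H5. Suppose that, for all $i$ and $x$, the function $h_i(x,\cdot)$ is a finite linear combination of real powers whose highest exponent exceeds one. Then the equilibrium $\sigma$ constructed above has one-sided limits at every point, and it is continuous outside a countable set.*

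**Proof.** It suffices to show that $u^*(x,E(x))$ is countable for each $x$. Then each connected set $u^*(x,\Gamma^\pm(x))$ is a single point, and the conclusion follows from the definition of $D$.

Fix $x$ and an open face of $\prod_iU_i$. Let $S$ be its set of free coordinates, and write $u_i=e^{\zeta_i}$ for $i\in S$. The points of $u^*(x,E(x))$ on this face solve

$$Q_i(\zeta_i)=s\quad(i\in S),\qquad s=g_0+\sum_{j\in S}F_je^{\zeta_j}. \tag{21}$$

Here $g_0$ is a constant and $Q_i=F_i\,(h_i-\rho_iV_i(x))/\partial_uh_i$. Each $Q_i$ is meromorphic in $\zeta_i\in\mathbb C$. If $\gamma_i>1$ denotes the highest exponent, then

$$\frac{Q_i(\zeta_i)}{F_ie^{\zeta_i}}\to\frac1{\gamma_i}\qquad\text{as }\operatorname{Re}\zeta_i\to+\infty.$$

In particular, $Q_i$ is not constant.

Suppose that a real solution of (21) is not isolated. Then the complex solution set contains a nonconstant holomorphic curve. The variable $s$ cannot be constant on this curve, since otherwise every $\zeta_i$ would be. So there are local holomorphic branches $\zeta_i(s)$ of $Q_i^{-1}$ that satisfy (21) identically.

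Gross's star theorem (Nevanlinna, 1970, Ch. XI) states that a holomorphic branch of the inverse of a function meromorphic on $\mathbb C$ continues analytically along almost every ray from its base point. Choose a ray along which all our branches continue. The identities (21) persist on it.

Take a sequence $s\to\infty$ on the ray along which each $\operatorname{Re}\zeta_i$ either tends to $+\infty$ or is bounded above. Dividing the last equation of (21) by $s$, we get

$$1=\sum_{i\in S'}\gamma_i\qquad\text{for some }S'\subset S.$$

This is impossible, because the sum is either zero or greater than one. Hence the real solutions of (21) are isolated, and so they are countable. □

**Remark 2.** In the setting of Corollary 1, every Filippov solution of (3) is a deviation in our sense, because $\dot x=0$ a.e. while the state lies in the countable set of discontinuities. No player can therefore gain along any Filippov solution.

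## 5. Example

Consider $N$ firms that advertise a product category whose sales benefit all of them. The installed base $x\in X=(0,1)$ follows the dynamics of Vidale and Wolfe (1957), with an added word-of-mouth term:

$$\dot x=(1-x)\Big(\theta x^2+\sum_{i=1}^N\alpha_iu_i\Big)-\beta x,\qquad u_i\ge0. \tag{22}$$

The profit of firm $i$ is

$$J_i=\int_0^\infty e^{-\rho_it}\big(b_ix-u_i^{1/\kappa_i}\big)\,dt .$$

The parameters $\theta\ge0$, $\alpha_i,\beta,b_i,\rho_i>0$ and $\kappa_i\in(0,1)$ are arbitrary. For $N=1$, $\alpha_1=1$ and $\theta=0$, this is the example of Weber (2006) without a cap on advertising. For $\theta>0$ the drift is not concave.

Hypotheses H1–H5 hold, with $m_i(x)=b_ix$. By Theorem 1 and Corollary 1, there is a Markov-perfect equilibrium whose strategies have one-sided limits everywhere. Taking $v=(1+\beta)/(\alpha_i(1-x))$ in (18) gives

$$0\le\psi_i(x)\le b_i(1-x)+\left(\frac{1+\beta}{\alpha_i(1-x)}\right)^{1/\kappa_i}.$$

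This bound depends neither on the discount rates nor on the number or characteristics of the rivals.

Every play converges to a steady state in $(0,1)$. To prove this, we exclude the two endpoints.

If a play increased to $1$, then (22) would force $\sum_i\alpha_iu_i\ge\beta x/(1-x)-\theta\to\infty$. The sum of the continuation payoffs would then tend to $-\infty$. But every $V_i$ is nonnegative by (8).

For the other endpoint, fix $v>0$. By (6), (17) and $\psi_i\ge0$,

$$\rho_iV_i\ge b_ix-v^{1/\kappa_i}+V_i'\big(\alpha_i(1-x)v-\beta x\big)\qquad\text{a.e.}$$

Integrate this along the increasing solution of $\dot y=\alpha_i(1-y)v-\beta y$ that starts at any $x_0<\alpha_iv/(\beta+\alpha_iv)$. We obtain

$$\rho_iV_i(x_0)\ge\frac{b_i\alpha_iv}{\rho_i+\beta+\alpha_iv}-v^{1/\kappa_i}.$$

The right-hand side is positive for small $v$, so $V_i$ is bounded away from zero near $x=0$. A play decreasing to $0$ would give $\rho_iV_i(x(t))\le b_ix(t)\to0$, a contradiction.

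## 6. Discussion

We have shown that games of investment in one public stock have pure-strategy Markov-perfect equilibria under H1–H5, however different the players are. The same argument shows that the equilibria of the noisy game have subsequences converging to deterministic equilibria. We do not claim that the limit is unique. Deterministic games of this kind can have a continuum of equilibria (Dockner and Long, 1993), and it remains open here whether vanishing noise selects exactly one.

The two bounds on the adjoint variables also mark the limits of the result. Positivity requires that all players prefer the same direction of change, so contests for market share are not covered. The upper bound requires H5, which can fail in pure extraction games, where a player can do no more than stop harvesting. Since H5 enters only through Proposition 1 and the explicit estimate (18), existence extends to any game satisfying H1–H4 for which the conclusions of that proposition can be established by other means. The proof uses the one-dimensional state throughout, and it gives no result for several stocks.
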